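# Optimal List Recovery of Semirandom Planted Bipartite Subgraphs with Large Color Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semirandom planted bipartite subgraph problem, an arbitrary bipartite graph is placed on a set $S$ of $k$ out of $n$ vertices. The ratio between the sizes of its color classes is at most $t$. Edges leaving $S$ are then drawn independently with probability $p$, and an adversary who sees them chooses the rest of the graph. For $p=1/2$, fixed $t<3$ and $k=\Omega(\sqrt{n\log n})$, Louis and Vora find a list of $n^{12}$ sets, one of which differs from $S$ in $O(\epsilon k)$ vertices. They ask whether $t\ge 3$ can be handled and whether the list can be made short.

We answer both questions for every constant $p$. If $k/(1+t)\ge C\sqrt{n\log n}$, with $C=C(p,\epsilon)$, our polynomial time algorithm outputs at most $(1+\epsilon)\max\{2,(1+t)^2/(4t)\}\,n^2/k^2$ sets. With high probability one of them lies inside $S$ and misses only $O(t)$ vertices. For fixed $t$, with $C$ also depending on $t$, we reduce the number of missed vertices to $h=\lfloor\log_{1/(1-p)}(1+t)\rfloor$, and we recover $S$ exactly with a list of size $O(n^{h+1}/k)$.

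For even $k=o(n)$ we prove matching information-theoretic lower bounds. The first list size is optimal up to a factor $1+\epsilon+o(1)$. For fixed $t$, the error $h$ is optimal for lists of that size, and the list for exact recovery is optimal up to a constant factor.

**Keywords and phrases** Semirandom Models, Planted Subgraphs, List Recovery, Random Graphs

## 1 Introduction

Finding a largest induced bipartite subgraph is NP-hard [20], as is finding a largest clique. Planted models give tractable versions of such problems. For example, a clique of size $\Omega(\sqrt n)$ planted in a random graph can be found by a spectral algorithm [2]. Feige and Kilian [7] proposed a more demanding model, in which an adversary controls all edges that avoid the planted set $S$. We use the version in which the edges leaving $S$, called the *cut edges*, stay random. The adversary can build copies of the planted structure, so the goal is a short list of candidates for $S$.

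For cliques this problem was studied in [6, 16, 5, 3, 9]. The greedy algorithm of [3], as analyzed in [9], returns about $n/k$ sets once $k$ is a large multiple of $\sqrt{n\log n}$. This list size is optimal. For $k=o(\sqrt n)$, lists of size $O(n/k)$ do not suffice [18].

Louis and Vora [15] introduced the bipartite version of the problem.

▶ **Definition 1** (SRPB$(n,k,p,t)$, [15]). *A graph $G$ on $V=[n]$ is built in three steps.*

1. *Choose a set $S$ of $k$ vertices and any bipartite graph on $S$ whose color classes satisfy $1\le |S_2|/|S_1|\le t$.*
2. *Make each pair in $S\times(V\setminus S)$ an edge independently with probability $p$.*
3. *After seeing these edges, choose any graph on $V\setminus S$.*

The algorithm receives $G$ and the parameters. Our upper bounds hold for every choice of $S$. In our lower bounds $S$ is uniformly random.

The main theorem of [15] assumes $p=1/2$, $t<3$ and $k=\Omega(\epsilon^{-1/2}(3-t)^{-2}\sqrt{n\log n})$. It gives a list of $n^{12}$ sets which, with probability $0.99$, contains a set $W$ with $|S\setminus W|=O(\epsilon k)$ and $|W\setminus S|=o(k)$. That paper poses two problems: to handle $t\ge3$, and to reduce the list size to $(1+o(1))\binom{\lfloor n/k\rfloor}{2}$.

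We remove the restriction on $t$ and determine how the list size depends on the permitted error. Put
$$\lambda(t)=\max\Big\{2,\ \frac{(1+t)^2}{4t}\Big\},\qquad h=\big\lfloor \log_{1/(1-p)}(1+t)\big\rfloor .$$
Throughout, $p\in(0,1)$ is a fixed rational number, and $n$ is sufficiently large in terms of the fixed parameters. Our first result allows $t$ to grow with $n$.

▶ **Theorem 2.** *For every $\epsilon>0$ there are a constant $C=C(p,\epsilon)$ and a deterministic polynomial time algorithm with the following guarantee. Let $t\ge1$ and $k/(1+t)\ge C\sqrt{n\log n}$. On an instance of SRPB$(n,k,p,t)$ the algorithm outputs at most $(1+\epsilon)\lambda(t)n^2/k^2$ sets. With probability at least $1-1/n$, one of them is a set $W\subseteq S$ with $|S\setminus W|\le 16(1+t)/p^2$.*

For fixed $t$ we obtain the whole tradeoff, down to exact recovery.

▶ **Theorem 3.** *Fix $t\ge1$, $\epsilon>0$ and an integer $0\le e\le h$. There are a constant $C=C(p,t,\epsilon)$ and a deterministic polynomial time algorithm with the following guarantee for $k\ge C\sqrt{n\log n}$. On an instance of SRPB$(n,k,p,t)$, with probability at least $1-1/n$, its list contains a set $W\subseteq S$ with $|S\setminus W|\le e$. The list has size at most*
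$$(1+\epsilon)\lambda(t)\,n^2/k^2\quad\text{if } e=h,\qquad\qquad O\big(n^{h-e+1}/k\big)\quad\text{if } e<h.$$

▶ **Theorem 4.** *Let $k=o(n)$ be even and let $k/(1+t)\to\infty$. Consider a randomized algorithm, of any running time, that outputs at most $L$ sets. Suppose that for every strategy in steps 1 and 3 of SRPB$(n,k,p,t)$, with probability at least $\pi$, some output $W$ has $|W\Delta S|\le e$, where $e\ge0$ is an integer.*

*(a) If $e<k/(1+t)$, then $L\ge(1-o(1))\,\pi\lambda(t)\,n^2/k^2$.*

*(b) If $t$ is fixed and $e<h$, then $L=\Omega(\pi\, n^{h-e+1}/k)$.*

In the setting of [15], where $p=1/2$ and $t<3$, we have $\lambda(t)=2$ and $h=1$. So the list shrinks from $n^{12}$ to $(2+\epsilon)n^2/k^2$, and the error shrinks from $O(\epsilon k)$ vertices to at most one. For even $k=o(n)$, recovering that last vertex raises the optimal list size to $\Theta(n^2/k)$. For such $k$, the list size proposed in [15] is too small by a factor of four: it allows success probability at most $1/4+o(1)$.

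The method extends to more colors.

▶ **Definition 5** (SRPC$_r(n,k,p,\beta)$). *Replace step 1 of Definition 1 by the choice of any graph on $S$ with a proper coloring $S_1,\dots,S_r$ in which every $|S_i|\ge\beta k$. The case $\beta=0$ allows every $r$-colorable graph.*

▶ **Theorem 6.** *Fix $r\ge2$. The lists in (a) and (b) can be computed deterministically in polynomial time from an instance of SRPC$_r(n,k,p,\beta)$, and each has the stated property with probability at least $1-1/n$.*

*(a) For $\beta=0$, there is a list of at most $n^{4r}$ sets containing a set $U$ with $|S\setminus U|=O(\sqrt{n\log n})$ and $|U\setminus S|=O(\log n)$.*

*(b) Fix $\beta\in(0,1/r]$ and $\epsilon>0$, and let $C\sqrt{n\log n}\le k=o(n)$ with $C=C(p,r,\beta,\epsilon)$. There is a list of at most $(1+\epsilon)(n/(\beta k))^r/r!$ sets containing a set $W\subseteq S$ with $|S\setminus W|\le 8r/(p^2\beta)$.*

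*(c) Let $\beta=1/r$, and let $k=o(n)$ be divisible by $r$. Any algorithm that achieves $|W\Delta S|<k/r$ with probability $\pi$ needs a list of size $(1-o(1))\pi(rn/k)^r/r!$.*

For three equal classes, [15] obtains $n^{18}$ sets and error $O(\epsilon k)$. Part (b) gives $(9/2+\epsilon)n^3/k^3$ sets and error $O(1)$.

### 1.1 Other Related Work

**Random and Semirandom Models.** When the graph outside $S$ is random, a planted regular bipartite graph can be recovered by semidefinite programming, even with a monotone adversary [12], or by a spectral method [13]. The model of [14] plants an arbitrary $r$-colorable graph, with a random graph on $V\setminus S$ and an adversarial cut. These roles are the reverse of ours. A hypergraph version of that model appears in [11]. The model of [8] has a random cut, but the planted set contains almost all vertices and the outside graph is fixed before the cut is drawn.

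**Vertex and Edge Deletion Models.** In the worst case, the least number of vertices or edges whose deletion leaves a bipartite graph can be approximated within a factor $O(\sqrt{\log n})$ [1]. This is informative when most of the graph is bipartite, whereas our planted set may have $o(n)$ vertices.

## 2 Proof Overview

Write $\bar S=V\setminus S$, $q=1-p$ and $\kappa=\sqrt{n\log n}$, with natural logarithms. Let $G_u(v)=-q$ if $uv$ is an edge and $G_u(v)=p$ otherwise, including when $u=v$. Entries across the cut then have mean zero. Let $G_{A,B}$ be the submatrix with rows $A$ and columns $B$, and let $\|\cdot\|$ be the spectral norm. For $\tau,A\subseteq V$ define
$$G_\tau(v)=\prod_{u\in\tau}G_u(v),\qquad \phi_A(\tau)=\sum_{v\in A}G_\tau(v).$$
We often use the bound $|\phi_A(\tau)-\phi_B(\tau)|\le|A\Delta B|$. Our basic operation collects the vertices that take part in a large correlation on the columns $A$:
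$$\Gamma_d(A,\theta)=\bigcup\big\{\tau\subseteq V:\ 1\le|\tau|\le d,\ |\phi_A(\tau)|\ge\theta\big\}.$$
Call a set $I$ *sparse* if the graph induced on $I$ has maximum degree at most $p|I|/4$.

**Correlation inside a color class.** As in [3, 9, 15], we guess three vertices and compare every row with the product of their rows. The condition $t<3$ enters [15] through a lemma which says that two of any three rows in a color class are correlated. We use instead that the average of $\phi_S$ over quadruples from a class is, up to a small error, a sum of fourth powers. The planted edges cannot cancel the contribution of the class itself.

One triple therefore gives a set $A$ that lies almost inside $S$ and contains a constant fraction of the largest class. Applying $\Gamma_2$ to $A$ captures all but a constant number of vertices of that class. We remove them and repeat at the scale of what remains.

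**From a long list to disjoint cells.** Lists of cliques are shortened by discarding candidates with large overlaps [16, 5]. This fails here, because two equally plausible candidates can share a whole color class. We use a version of the fact behind that pruning: a sparse set lies almost inside or almost outside $S$. Sparse sets with a large overlap are then on the same side of the cut, and we merge them. This produces disjoint *cells*, one or two of which approximate $S$. The constant $\lambda(t)$ comes from counting the pairs of cells with total size about $k$.

**The last few vertices.** If $T$ is close to $S$, the vertices of $S$ missed by $\Gamma_d(T,\theta)$ have neighborhoods in $S$ that look jointly random. Any $j\le d$ of them have about $q^jk$ common non-neighbors in $S$. They also lie in one color class, which forces $q^j\ge 1/(1+t)$, that is, $j\le h$. Conversely, $h$ vertices with random neighborhoods can be part of a valid planted graph, and they look like vertices of $\bar S$.

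## 3 Algorithm and Analysis

Sections 3.1 and 3.2 apply to any planted graph with color classes $S_1,\dots,S_r$, where $r$ is fixed. Set
$$c=\frac{p^4}{4r},\quad b=\frac{c}{3r},\quad \gamma=\frac{p^2b}{4},\quad K=\frac{22}{c},\quad \ell=4\lceil 8\gamma^{-2}\log n\rceil,\quad s=\sqrt{\ell n}.$$
Thus $\ell=\Theta(\log n)$ and $s=\Theta(\kappa)$.

### 3.1 Properties of the Random Cut

▶ **Lemma 7.** *With probability $1-O(n^{-4})$ over the cut, the following hold for every graph on $\bar S$.*

*(P1) $|\phi_S(\tau)|\le4|\tau|\kappa$ for every $\tau\not\subseteq S$, and $|\phi_{\bar S}(\tau)|\le4\kappa$ for every $\tau\subseteq S$ of size $4$.*

*(P2) $|\Gamma_4(A,\gamma|A|)\setminus S|\le\ell$ for every $A\subseteq S$ with $|A|\ge\sqrt n$.*

*(P3) Every sparse set $I$ satisfies $|I\cap S|\le\ell$ or $|I\setminus S|\le\ell$.*

**Proof.** Let $A\subseteq S$ and $u\in\tau\setminus S$. Condition on all cut edges not incident to $u$. Then $\phi_A(\tau)$ is a sum of $|A|$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality gives, under this conditioning,
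$$\Pr[\,|\phi_A(\tau)|\ge x\,]\le2\exp\big(-x^2/(2|A|)\big).\tag{1}$$
So the first part of (P1) fails with probability at most $\sum_{j\ge1}2n^{j-8j^2}=O(n^{-7})$. For a $4$-set $\tau\subseteq S$, the terms of $\phi_{\bar S}(\tau)$ are also independent with mean zero. The second part therefore fails with probability at most $n^4\cdot 2n^{-8}$.

Suppose (P2) fails for $A$, and put $m=\ell/4$. We can greedily choose sets $\tau_1,\dots,\tau_m$ of size at most $4$ with $|\phi_A(\tau_j)|\ge\gamma|A|$, such that each $\tau_j$ contains a vertex $u_j\notin S$ lying in no earlier set. For a fixed such sequence, the first $j-1$ inequalities do not depend on the edges at $u_j$. Applying (1) successively and summing over the at most $n^{4m}$ sequences bounds the failure probability for $A$ by
$$\big(2n^4\exp(-\gamma^2|A|/2)\big)^m\le \exp(-\gamma^2|A|m/4)\le n^{-2|A|}.$$
The sum over all $A$ with $|A|\ge\sqrt n$ is $o(n^{-4})$.

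Suppose a sparse set has $x>\ell$ vertices in $S$ and $y>\ell$ vertices in $\bar S$. The number of edges between these two parts is at most $\min(x,y)\,p(x+y)/4\le pxy/2$. For two fixed parts, the Chernoff bound shows that this edge count has probability at most
$$\exp(-pxy/8)\le \exp(-p\ell(x+y)/16)\le n^{-2(x+y)}.$$
There are at most $n^{x+y}$ choices of the parts. Summing over $x,y>\ell$ proves (P3). ◀

The next lemma and its proof are due to Guruswami and Wang [9], who follow Wootters [19]. We only allow general $p$ and replace their use of Markov's inequality by a concentration bound.

▶ **Lemma 8** (after [9]). *With probability $1-O(n^{-4})$ over the cut, the following holds for every graph on $\bar S$.*

*(P4) For each $x\in\bar S$, fewer than $n$ triples $\alpha\subseteq S$ satisfy $\phi_{\bar S}(\alpha\cup\{x\})\ge10\kappa$.*

**Proof.** We use four standard facts; see [4]. Here $v$ takes at most $n$ values, $j$ takes $N$ values, and the $\sigma_v$ are independent uniform signs.

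* *Symmetrization.* For independent random vectors $(X_{v,j})_j$, we have $\mathbb E\max_j\sum_v(X_{v,j}-\mathbb EX_{v,j})\le2\,\mathbb E\max_j\sum_v\sigma_vX_{v,j}$.
* *Contraction.* For real $y_{v,j}$, we have $\mathbb E\max_j\sum_v\sigma_v|y_{v,j}|\le\mathbb E\max_j\sum_v\sigma_vy_{v,j}$.
* *Maximal inequality.* If all $|y_{v,j}|\le1$, the last quantity is at most $\sqrt{2n\log N}$.
* *Bounded differences.* If each of at most $n$ independent arguments changes a function by at most $D$, then the function exceeds its mean by $z$ with probability at most $\exp(-2z^2/(nD^2))$.

We may assume $\binom k3\ge n$. For a family $\mathcal B$ of $n$ triples in $S$, put $Y_v(\mathcal B)=\sum_{\alpha\in\mathcal B}G_\alpha(v)$, and let
$$Z=\max_{\mathcal B}\sum_{v\in\bar S}|Y_v(\mathcal B)|.$$
This depends only on the cut. If (P4) fails, then $Z\ge10n\kappa$, because $|G_x(v)|\le1$.

For $v\in\bar S$ and $\alpha\ne\alpha'$ we have $\mathbb E\,G_\alpha(v)G_{\alpha'}(v)=0$. Hence $\mathbb E|Y_v(\mathcal B)|\le\sqrt n$. The first three facts give
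$$\mathbb EZ\le n^{3/2}+2\,\mathbb E\max_{\mathcal B}\sum_{v\in\bar S}\sigma_vY_v(\mathcal B)\le n^{3/2}+2n\,\mathbb E\max_\alpha\sum_{v\in\bar S}\sigma_vG_\alpha(v)\le n^{3/2}+2\sqrt6\,n\kappa\le6n\kappa .$$
The cut edges at one vertex $v\in\bar S$ change $Z$ by at most $n$. So $\Pr[Z\ge10n\kappa]\le n^{-32}$. ◀

Properties (P1)–(P4) hold together with probability at least $1-1/n$. We assume them in all our upper bounds and use no further randomness. In particular, the sets considered below may depend on the cut and on the adversary.

### 3.2 A Polynomial Size List without any Balance Assumption

For a set $U$, a triple $\alpha$ and an integer $\rho$, define
$$A(U,\alpha,\rho)=\{x\in V\setminus(U\cup\alpha):\ \phi_{V\setminus U}(\alpha\cup\{x\})\ge c\rho\}.$$

**Algorithm 1** Covering the color classes one at a time.

1. Set $\mathcal U_0=\{\emptyset\}$.
2. For $j=1,\dots,r$, let $\mathcal U_j$ consist of $\mathcal U_{j-1}$ and all sets $U\cup\Gamma_2(A(U,\alpha,\rho),2\gamma\rho)$ with $U\in\mathcal U_{j-1}$, $\alpha\in\binom V3$ and $\rho\in[k]$.
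3. Output $\mathcal U_r$.

The following standard Gram matrix argument takes the place of [15, Lemma 6].

▶ **Lemma 9.** *Let $I$ be an independent set, $A\subseteq V$ and $0<\theta\le p^2|A\cap I|/2$. Then $|I\setminus\Gamma_2(A,\theta)|\le|A|/\theta$.*

**Proof.** Let $M=I\setminus\Gamma_2(A,\theta)$ and $m=|M|$. Every row in $M$ equals $p$ on $A\cap I$, and every pair $\tau\subseteq M$ has $\phi_A(\tau)<\theta$. Therefore
$$2\theta m^2\le\sum_{v\in A}\Big(\sum_{u\in M}G_u(v)\Big)^2\le m|A|+\theta m^2.\qquad ◀$$

▶ **Lemma 10.** *Suppose $|U\setminus S|\le r\ell$ and $R=S\setminus U$ has size $\rho\ge K\kappa$. Let $S_i$ be a class with $|S_i\cap R|\ge\rho/r$. For some triple $\alpha$, the set $X=\Gamma_2(A(U,\alpha,\rho),2\gamma\rho)$ satisfies $|S_i\setminus X|\le1/\gamma$ and $|X\setminus S|\le\ell$.*

**Proof.** Put $I=S_i\cap R$. For every $\tau$,
$$|\phi_{V\setminus U}(\tau)-\phi_R(\tau)-\phi_{\bar S}(\tau)|\le r\ell\le\kappa.\tag{2}$$

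*Many triples capture part of $I$.* For independent uniform $u_1,\dots,u_4\in I$,
$$\mathbb E\sum_{v\in R}\prod_{j=1}^4G_{u_j}(v)=\sum_{v\in R}\Big(\frac1{|I|}\sum_{u\in I}G_u(v)\Big)^4\ge p^4|I|\ge4c\rho .$$
Tuples with a repeated vertex contribute at most $(6/|I|)\rho\le6r$. So the average of $\phi_R(\tau)$ over the $4$-subsets of $I$ is at least $3c\rho$.

Call a $4$-subset of $I$ *strong* if $\phi_R(\tau)\ge2c\rho$. Since $\phi_R\le\rho$, at least a fraction $c$ of them are strong. Hence at least a fraction $c/2$ of the triples in $I$ lie in at least $(c/2)(|I|-3)\ge b\rho$ strong sets. Call these triples *rich*. By (2) and (P1), a strong set has $\phi_{V\setminus U}(\tau)\ge2c\rho-5\kappa\ge c\rho$. Thus $|A(U,\alpha,\rho)\cap I|\ge b\rho$ for every rich $\alpha$.

*Some rich triple captures few vertices of $\bar S$.* Let $x\in A(U,\alpha,\rho)\setminus S$. By (2),
$$\phi_R(\alpha\cup\{x\})\ge c\rho/2\ge\gamma\rho\qquad\text{or}\qquad\phi_{\bar S}(\alpha\cup\{x\})\ge c\rho/2-\kappa\ge10\kappa .$$
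By (P2), the first case holds for at most $\ell$ vertices $x$. By (P4), the second holds for at most $n^2$ pairs $(\alpha,x)$. There are $\Omega(\rho^3)$ rich triples, so for one of them the set $A=A(U,\alpha,\rho)$ satisfies
$$|A\setminus S|\le\ell+O(n^2/\rho^3)=\ell+O(\rho/\log^2n)\le\gamma\rho .$$

*Growing $A$.* We have $A\cap S\subseteq R$, so $|A|\le2\rho$. Also $2\gamma\rho=p^2b\rho/2\le p^2|A\cap S_i|/2$. Lemma 9 gives $|S_i\setminus X|\le1/\gamma$.

Finally, $|\phi_A(\tau)|\ge2\gamma\rho$ implies $|\phi_{A\cap S}(\tau)|\ge\gamma\rho\ge\gamma|A\cap S|$. Since $|A\cap S|\ge b\rho\ge\sqrt n$, property (P2) gives $|X\setminus S|\le\ell$. ◀

▶ **Lemma 11.** *Algorithm 1 outputs at most $n^{4r}$ sets. One of them satisfies $|S\setminus U|<K\kappa$ and $|U\setminus S|\le r\ell$.*

**Proof.** Each round multiplies the number of sets by at most $1+k\binom n3\le n^4$.

Start with $U=\emptyset$. While $|S\setminus U|\ge K\kappa$, apply Lemma 10 and replace $U$ by $U\cup X$. The chosen class has more than $1/\gamma$ uncovered vertices before the step and at most $1/\gamma$ after it. So no class is chosen twice, and there are at most $r$ steps. Each adds at most $\ell$ vertices of $\bar S$. ◀

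### 3.3 Semirandom Planted Bipartite Subgraph with Arbitrary Imbalance

In this subsection we prove Theorem 2. Let $a$ be the given lower bound on the class sizes: $a=k/(1+t)$ for SRPB, where $r=2$, and $a=\beta k$ for SRPC$_r$.

We use a small constant $0<\eta<p^2/12$ and a constant $d$, which equals $2$ except in Section 3.4. After choosing $\eta$, we take $C$ large enough that
$$\max\{K\kappa+r\ell,\ (4r+1)s,\ 4d\kappa\}\le\eta a.\tag{3}$$
Define $\operatorname{Clean}(T)=\Gamma_2(T,p^2a/4)$.

**Algorithm 2** Disjoint cells from a family $\mathcal I$ of sparse sets.

1. For as long as possible, pick $J_1,J_2,\ldots\in\mathcal I$ so that each $D_j=J_j\setminus(J_1\cup\dots\cup J_{j-1})$ has at least $s$ vertices.
2. Form a graph on $\mathcal I$ by joining $I$ to a picked set $J_j$ whenever $|I\cap J_j|>2\ell$.
3. For each connected component, output its *cell*: the union of the $D_j$ with $J_j$ in that component.

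Write $P(I)$ for the cell of the component containing $I$. A cell is *large* if it has at least $(1-\eta)a$ vertices. In the bipartite case, a *candidate* is a union of one or two large cells whose size is within $\eta a$ of $k$.

**Algorithm 3** A short list for SRPB.

1. Run Algorithm 1 with $r=2$, and compute $W=\operatorname{Clean}(U)$ for each output $U$.
2. For each $W$ that induces a bipartite graph, find a proper $2$-coloring whose smaller class is as large as possible. Add both classes to $\mathcal I$.
3. Run Algorithm 2 on $\mathcal I$.
4. Output $\operatorname{Clean}(T)$ for every candidate $T$.

The coloring in step 2 is found by a subset-sum dynamic program over the connected components of $W$. The whole algorithm uses $O(n^{11})$ arithmetic operations, whatever the value of $t$.

The next two lemmas hold for every $r$.

▶ **Lemma 12.** *If $|T\Delta S|\le\eta a$, then $W=\operatorname{Clean}(T)$ satisfies $W\subseteq S$ and $|S\setminus W|\le8rk/(p^2a)\le s$.*

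**Proof.** If $|\tau|\le2$ and $\tau\not\subseteq S$, then (P1) and (3) give $|\phi_T(\tau)|\le2\eta a<p^2a/4$. So $W\subseteq S$.

We have $|T\cap S_i|\ge a/2$ and $|T|\le2k$. By Lemma 9, $W$ misses at most $8k/(p^2a)$ vertices of each class. The last inequality holds because $k/a\le n/\kappa=o(s)$. ◀

▶ **Lemma 13.** *Suppose $I_1,\dots,I_r\in\mathcal I$ are subsets of $S$, each of size at least $a-s$, that together cover all but at most $s$ vertices of $S$. Then every $P(I_i)$ is large, and $T=\bigcup_iP(I_i)$ satisfies $|T\Delta S|\le\eta a$.*

**Proof.** The sets $D_j$ are disjoint, so at most $n/s$ sets are picked. When step 1 stops, fewer than $s$ vertices of $I_i$ lie outside $\bigcup_jD_j$. A picked set in another component meets $I_i$ in at most $2\ell$ vertices. Hence
$$|I_i\setminus P(I_i)|\le s+2\ell n/s=3s,$$
and $|P(I_i)|\ge a-4s\ge(1-\eta)a$.

Call $J\in\mathcal I$ *inner* if $|J\setminus S|\le\ell$. If $J$ is inner and $|J\cap J'|>2\ell$, then $|J'\cap S|>\ell$, so $J'$ is inner by (P3). Since $I_i$ is inner, its whole component is inner. Therefore $|P(I_i)\setminus S|\le\ell n/s=s$.

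In total, $|T\Delta S|\le s+3rs+rs\le\eta a$. ◀

We count the candidates by the weight-shifting argument of Motzkin and Straus [17].

▶ **Lemma 14.** *There are at most $(1-2\eta)^{-2}\lambda(t)\,n^2/k^2$ candidates.*

**Proof.** Let $F$ be the graph whose edges are the two-cell candidates and whose vertices are the cells that occur in them. Let $x_i$ be the size of cell $i$, and put $n'=\sum_{i\in V(F)}x_i$. The number of edges of $F$ is $f(x)$, where
$$f(w)=\sum_{ij\in E(F)}\frac{w_iw_j}{x_ix_j}.$$
Among the maximizers of $f$ over $w\ge0$ with $\sum_iw_i=n'$, choose one of smallest support. Moving weight between two nonadjacent vertices changes $f$ linearly, so this support is a clique of $F$. If $F$ has an edge, there are two cases.

**Case 1.** The support is an edge $ij$. The numbers $y_i=x_i/(1-\eta)$ and $y_j=x_j/(1-\eta)$ are at least $a$, and their sum is at least $k$. From $(y_i-a)(y_j-a)\ge0$ we get $y_iy_j\ge a(k-a)=tk^2/(1+t)^2$. Thus
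$$f(w)\le\frac{n'^2}{4x_ix_j}\le(1-\eta)^{-2}\,\frac{(1+t)^2}{4t}\cdot\frac{n'^2}{k^2}.$$

**Case 2.** The support has at least three vertices. Each vertex $i$ in it lies in a triangle $i,j,m$, so
$$2x_i=(x_i+x_j)+(x_i+x_m)-(x_j+x_m)\ge k-3\eta a\ge(1-2\eta)k.$$
Since $\sum_{i<j}w_iw_j\le n'^2/2$, we get $f(w)\le2(1-2\eta)^{-2}n'^2/k^2$.

So $F$ has at most $(1-2\eta)^{-2}\lambda(t)n'^2/k^2$ edges.

A cell that is a candidate by itself is not a vertex of $F$, because $(k-\eta a)+(1-\eta)a>k+\eta a$. The number of such cells is at most
$$\frac{n-n'}{(1-\eta)k}\le(1-2\eta)^{-2}\lambda(t)\frac{n(n-n')}{k^2}.$$
The lemma follows from $n'^2+n(n-n')\le n^2$. ◀

**Proof of Theorem 2.** Choose $\eta$ so that $(1-2\eta)^{-2}\le1+\epsilon$. Lemma 14 bounds the list size.

By Lemmas 11 and 12 and (3), step 1 of Algorithm 3 produces a set $W\subseteq S$ with $|S\setminus W|\le s$. The planted coloring restricted to $W$ has both classes of size at least $a-s$. The same is therefore true of the coloring found in step 2. By Lemma 13,
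$$\text{some candidate }T\text{ satisfies }|T\Delta S|\le\eta a.\tag{4}$$
By Lemma 12, $\operatorname{Clean}(T)$ lies in $S$ and misses at most $16(1+t)/p^2$ vertices. Neither $\eta$ nor $C$ depends on $t$. ◀

### 3.4 Semirandom Planted Bipartite Subgraph with Fixed Imbalance

In this subsection we prove Theorem 3. Now $t$ is fixed, $d=\max\{2,h+1\}$, and $\eta$ is sufficiently small in terms of $p$, $t$ and $\epsilon$. Define $\operatorname{Clean}^*(T)=\Gamma_d(T,3\eta a)$.

For each cell $P$ that occurs in a two-cell candidate, let $P^*$ maximize $\|G_{P,P'}\|$ over the cells $P'$ that form a two-cell candidate with $P$. It is enough to attain the maximum within an additive error of $1$. A candidate is *special* if it is a single cell or has the form $P\cup P^*$. There are $O(n/k)$ large cells, and hence $O(n/k)$ special candidates.

**Algorithm 4** Recovery with at most $e$ missing vertices.

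1. Compute the candidates as in Algorithm 3.
2. Output $\operatorname{Clean}^*(T)$ for every candidate $T$.
3. If $e<h$, also output $\operatorname{Clean}^*(T)\cup H$ for every special $T$ and every $H\subseteq V$ with $|H|\le h-e$.

▶ **Lemma 15.** *If $|T\Delta S|\le\eta a$, then $W=\operatorname{Clean}^*(T)$ satisfies $W\subseteq S$ and $|S\setminus W|\le h$.*

**Proof.** If $|\tau|\le d$ and $\tau\not\subseteq S$, then $|\phi_T(\tau)|\le2\eta a$ by (P1) and (3). So $W\subseteq S$. Let $M=S\setminus W$. By the definition of $W$,
$$|\phi_S(\tau)|<4\eta a\quad\text{whenever }|\tau|\le d\text{ and }\tau\cap M\neq\emptyset.\tag{5}$$

Suppose $u\in M\cap S_1$ and $u'\in M\cap S_2$. They have no common neighbor in $S$. Since $p-G_u(v)$ is the indicator of the edge $uv$, (5) gives
$$0=\sum_{v\in S}(p-G_u(v))(p-G_{u'}(v))\ge p^2k-12\eta a>0,$$
a contradiction. Thus $M$ lies in one class $S_i$.

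Suppose $H\subseteq M$ has size $h+1$. No vertex of $S_i$ has a neighbor in $H$, and $q+G_u(v)$ is the indicator that $uv$ is not an edge. Expanding the product and using (5),
$$a\le\sum_{v\in S}\prod_{u\in H}(q+G_u(v))\le q^{h+1}k+2^{h+3}\eta a=\big(q^{h+1}(1+t)+2^{h+3}\eta\big)a.$$
The definition of $h$ gives $q^{h+1}(1+t)<1$, so this is impossible for small $\eta$. ◀

The next lemma shows that only the special candidates need to be completed by guessing.

▶ **Lemma 16.** *If a candidate $T$ with $|T\Delta S|\le\eta a$ is not special, then $\operatorname{Clean}^*(T)=S$.*

**Proof.** The implied constants in this proof depend only on $p$ and $t$. Write $T=P_1\cup P_2$. The cell $P_1^*$ differs from $P_2$, so it is disjoint from $T$. Hence $|P_1^*\cap S|\le\eta a$. Also $|P_1\setminus S|\le\eta a$, and both $P_1$ and $P_1^*$ have at most $2k$ vertices.

Put $B=P_1^*\setminus S$. By (P1) and (3), the matrix $G_{B,S}G_{B,S}^{\mathsf T}$ has diagonal entries at most $k$ and other entries at most $\eta a$ in absolute value. So $\|G_{B,S}\|^2\le k+2\eta ak\le2\eta k^2$. At most $4\eta ak\le2\eta k^2$ entries of $G_{P_1^*,P_1}$ lie outside $B\times S$. Bounding their contribution by the Frobenius norm, we get
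$$\|G_{P_1,P_2}\|\le\|G_{P_1,P_1^*}\|+1\le2\sqrt{2\eta}\,k+1\le\delta k,\qquad\text{where }\delta=3\sqrt\eta .$$

For each class $S_i$, all entries of the block $(S_i\cap P_1)\times(S_i\cap P_2)$ equal $p$. One side of this block therefore has at most $\delta k/p$ vertices. So each class lies in one of the two cells, apart from $O(\delta k)$ vertices. Each cell contains at least $(1-2\eta)a=\Omega(k)$ vertices of $S$, so for small $\eta$ the two classes lie in different cells. Apart from $O(\delta k^2)$ entries, $G_{S_1,S_2}$ is then a submatrix of $G_{P_1,P_2}$ or of its transpose. Hence $\|G_{S_1,S_2}\|=O(\sqrt\delta\,k)$.

For any $u\in S_i$, splitting the columns by class gives
$$\sum_{u'\in S_i}\sum_{v\in S}G_u(v)G_{u'}(v)\ge p^2|S_i|^2-k\|G_{S_1,S_2}\|\ge p^2a^2-O(\sqrt\delta\,k^2).$$
If $u\notin\operatorname{Clean}^*(T)$, then (5) bounds the left side by $k+4\eta ak$. This is a contradiction for small $\eta$. So $S\subseteq\operatorname{Clean}^*(T)$, and Lemma 15 gives the reverse inclusion. ◀

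**Proof of Theorem 3.** Algorithm 4 runs in time $n^{h+O(1)}$. For $e=h$, Lemma 14 bounds the list size. For $e<h$, the size is $O(n^2/k^2)+O(n^{h-e}\cdot n/k)=O(n^{h-e+1}/k)$.

Take the candidate $T$ from (4). By Lemma 15, $\operatorname{Clean}^*(T)$ lies in $S$ and misses at most $h$ vertices. This settles the case $e=h$. Let $e<h$. If $T$ is special, some choice of $H$ in step 3 restores either all the missing vertices or $h-e$ of them. If $T$ is not special, step 2 outputs $S$ by Lemma 16. ◀

### 3.5 Lower Bounds on the List Size

We extend the familiar example of $n/k$ indistinguishable cliques (see [3]).

**Proof of Theorem 4.** Choose disjoint *blocks* of prescribed sizes uniformly at random in $V$. Make each block an independent set. Make every other pair of vertices an edge independently with probability $p$. Choose $S$ uniformly from a family $\mathcal F$ determined by the blocks, independently of the edges.

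No member of $\mathcal F$ will split a block. So, given $S$ and the graph induced on it, the cut edges are independent with probability $p$, as Definition 1 requires.

Given the blocks, the algorithm's output is independent of $S$. Suppose each set $W$ is within distance $e$ of at most $m$ members of $\mathcal F$. Then
$$\Pr[\text{success}]\le Lm/|\mathcal F|.\tag{6}$$

(a) Recall that $a=k/(1+t)$. We use two constructions.

In the first, take $\lfloor2n/k\rfloor$ blocks of size $k/2$, and let $\mathcal F$ consist of all unions of two blocks. Then $|\mathcal F|=(1-o(1))\,2n^2/k^2$.

In the second, put $a'=\lceil a\rceil\le k/2$. Take $\lfloor n/(2a')\rfloor$ blocks of size $a'$ and $\lfloor n/(2(k-a'))\rfloor$ blocks of size $k-a'$. Let $\mathcal F$ consist of the unions of one block of each kind. Then
$$|\mathcal F|\ge(1-o(1))\frac{n^2}{4a(k-a)}=(1-o(1))\frac{(1+t)^2}{4t}\cdot\frac{n^2}{k^2}.$$

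Both constructions are instances of SRPB$(n,k,p,t)$. In both, distinct members of $\mathcal F$ are at distance at least $2a>2e$, so we may take $m=1$. Applying (6) to each proves (a).

(b) Take $\lfloor n/(2k)\rfloor$ blocks of size $k-h$, and let $Y$ be the set of remaining vertices, so $|Y|\ge n/2$. Let $\mathcal F$ consist of the sets $B\cup H$ with $B$ a block and $H\in\binom Yh$. Then $|\mathcal F|=\Omega(n^{h+1}/k)$. We may take $m=(n+1)^e$, which bounds the number of all sets within distance $e$ of a given set.

For the chosen $S=B\cup H$, let $\mathcal E$ be the event that $H$ is independent and has at least $q^h(k-h)$ common non-neighbors in $B$. The number of these is binomial with mean $q^h(k-h)$. By the central limit theorem,
$$\Pr[\mathcal E]=q^{\binom h2}\big(1/2+o(1)\big)=\Omega(1).$$

On $\mathcal E$, the set $H$ and these non-neighbors form an independent set of size at least $q^hk\ge a$. Let $S_1$ be a subset of it of size $\lceil a\rceil$ that contains $H$. Then $S_2=S\setminus S_1\subseteq B$ is independent, and $1\le|S_2|/|S_1|\le t$.

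The event $\mathcal E$ concerns only pairs inside $S$. Conditioning on it therefore gives an instance of SRPB$(n,k,p,t)$. By (6),
$$\pi\le\Pr[\text{success}\mid\mathcal E]\le\frac{L(n+1)^e}{|\mathcal F|\Pr[\mathcal E]},$$
which proves (b). ◀

### 3.6 Semirandom Planted $r$-Colorable Subgraph

Step 2 of Algorithm 3 colors a graph, which is NP-hard with three or more colors. However, Algorithm 2 only needs sparse sets. We obtain them from the container procedure of Kleitman and Winston [10].

**Proof of Theorem 6.** Part (a) is Lemma 11.

For (b), put $a=\beta k$. For each output $U$ of Algorithm 1, start from $J=\operatorname{Clean}(U)$. While $J$ is not sparse, let $v$ be the first vertex of $J$ with more than $p|J|/4$ neighbors in $J$. Branch into two moves: delete $v$, or delete all neighbors of $v$. Follow all runs that make at most $g=\lceil(4/p)\log(2/\beta)\rceil$ moves of the second kind, and add the resulting sparse sets to $\mathcal I$. A run has at most $n$ moves, so there are at most $(n+1)^g$ runs for each $U$.

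Now run Algorithm 2, and output $\operatorname{Clean}(T)$ for every union $T$ of at most $r$ large cells. There are at most $N=\lfloor n/((1-\eta)\beta k)\rfloor$ large cells, and $N\to\infty$. So the list has size at most $\sum_{j\le r}\binom Nj=(1+o(1))N^r/r!$. This is within the stated bound for small $\eta$.

By Lemmas 11 and 12, some starting set $W$ lies in $S$ and misses at most $s$ vertices. Fix a class $S_i$. Consider the run from $W$ that deletes $v$ when $v\notin S_i$ and deletes the neighbors of $v$ when $v\in S_i$. This run keeps all of $S_i\cap W$, which has at least $a-s\ge\beta k/2$ vertices. Each move of the second kind multiplies $|J|$ by at most $1-p/4$, so there are at most $g$ of them.

Hence $\mathcal I$ contains a set $I_i$ with $S_i\cap W\subseteq I_i\subseteq S$. Lemma 13 gives a union $T$ of at most $r$ large cells with $|T\Delta S|\le\eta a$. Lemma 12 then proves (b).

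For (c), use the construction of Section 3.5 with $\lfloor rn/k\rfloor$ blocks of size $k/r$, and let $\mathcal F$ consist of all unions of $r$ blocks. Distinct members are at distance at least $2k/r$. So (6) applies with $m=1$ and $|\mathcal F|=(1-o(1))(rn/k)^r/r!$. ◀

## 4 Conclusion

Fix $p$ and $t$, and let $k$ be even with $k=\omega(\sqrt{n\log n})$ and $k=o(n)$. For success probability $1-o(1)$, the optimal list size for SRPB is $(1+o(1))\lambda(t)n^2/k^2$ at every error $h\le e<k/(1+t)$, and it is $\Theta(n^{h-e+1}/k)$ at every error $e<h$. Polynomial time algorithms attain the first bound within any factor $1+\epsilon$, and the second within a constant factor.

Two questions remain. Our lower bound with leading constant $2$ uses two classes of equal size, so we have not determined the exact constant for odd $k$. When $t$ grows with $n$, Theorem 2 misses $O(t)$ vertices, and we do not know whether error $O(\log t)$ is possible in polynomial time with a list of the same size.

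## References

1. A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for min UnCut, min 2CNF deletion, and directed cut problems. In *STOC*, pages 573–581, 2005.
2. N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. In *SODA*, pages 594–598, 1998.
3. J. Błasiok, R.-D. Buhai, P. K. Kothari, and D. Steurer. Semirandom planted clique and the restricted isometry property. In *FOCS*, pages 959–969, 2024.
4. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
5. R.-D. Buhai, P. K. Kothari, and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. In *STOC*, pages 1918–1926, 2023.
6. M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, pages 47–60, 2017.
7. U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 63(4):639–671, 2001.
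8. S. Ghoshal, A. Louis, and R. Raychaudhury. Approximation algorithms for partially colorable graphs. In *APPROX/RANDOM*, pages 28:1–28:20, 2019.
9. V. Guruswami and H.-P. Wang. Semirandom planted clique via 1-norm isometry property. In *IPCO*, pages 270–282, 2025.
10. D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2):167–172, 1982.
11. P. Kothari, A. Louis, R. Paul, and P. Raghavendra. Improved certificates for independence number in semirandom hypergraphs. arXiv:2603.08693, 2026.
12. A. Kumar, A. Louis, and R. Paul. Exact recovery algorithm for planted bipartite graph in semi-random graphs. In *ICALP*, pages 84:1–84:20, 2022.
13. A. Louis and R. Paul. No SDP needed for efficiently recovering planted regular bipartite graphs. In *SOSA*, pages 538–550, 2026.
14. A. Louis, R. Paul, and P. Raghavendra. Robust algorithms for recovering planted $r$-colorable graphs. In *COLT*, pages 3766–3794, 2025.
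15. A. Louis and K. Vora. Semirandom planted bipartite subgraphs. In *SWAT*, 2026. doi:10.4230/LIPIcs.SWAT.2026.32.
16. T. McKenzie, H. Mehta, and L. Trevisan. A new algorithm for the robust semi-random independent set problem. In *SODA*, pages 738–746, 2020.
17. T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.
18. J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. ECCC TR17-069, 2017.
19. M. Wootters. On the list decodability of random linear codes with large error rates. In *STOC*, pages 853–860, 2013.
20. M. Yannakakis. Node- and edge-deletion NP-complete problems. In *STOC*, pages 253–264, 1978.
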